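# Finding a point in the relative interior of a semialgebraic set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subseteq\mathbb R^n$ be described by $s$ polynomial equations and inequalities of degree at most $D$, with integer coefficients of at most $\tau$ bits. No convexity, boundedness or constraint qualification is assumed. We show that the dimension of $S$ can be computed deterministically in $(sD)^{O(n)}\tau^{O(1)}$ bit operations. Within the same bound, a randomized algorithm finds, with high probability, a point in the relative interior of $S$, together with the inequalities that hold as equalities around it. Earlier bounds for the dimension have an exponent that is quadratic in $n$ in the worst case, or an unspecified factor depending on $n$.

The proof rests on two further results. Firstly, the volume of a bounded set $S$ of this kind can be computed to $\ell$ binary places in $(sD)^{O(n)}(\tau+\ell)^{O(1)}$ bit operations. Secondly, if $S$ has dimension $d$, with $0<d<n$, then it contains a graph over a $d$-dimensional ball of radius $2^{-B}$, where $B=(sD)^{O(n)}\tau^{O(1)}$.

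## 1 Introduction

### 1.1 Background and motivation

Interior point methods rely on the existence of strictly feasible points. Cartis and Gould [10] observed that many linear programs have none, because some of their inequalities are *implicit equalities*. The feasible set then has a smaller dimension than its description suggests. Their Phase I method relaxes the constraints and drives the relaxation to zero. In the limit it identifies the implicit equalities, and hence the true dimension, and yields a point in the relative interior.

One of their motivations is nonlinear programming, where their method treats the linear constraints only. We address the same task for arbitrary polynomial constraints.

For such constraints, feasibility can be decided, and a feasible point found, in time $(sD)^{O(n)}\tau^{O(1)}$ [3]. The point found may, however, be a cusp, or lie on a low-dimensional piece of the set. Ranks of Jacobians do not reveal the dimension either, since all the real solutions may be singular points of the complex solution set.

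The dimension of a *complex* variety can be computed in time polynomial in $D^n$ and the input size [12]. Whether the real dimension admits a comparable bound is stated as an open problem in [16]. We answer this question affirmatively for integer data, in the bit model.

### 1.2 The main result

Let $p_1,\dots,p_s\in\mathbb Z[x_1,\dots,x_n]$ have degree at most $D$, where $D\ge2$, and coefficients of bit size at most $\tau$. Let $S$ be defined by a Boolean formula in the signs of the $p_i$. We suppress the cost of evaluating this formula on a sign vector. The *cells* of $S$ are its nonempty subsets obtained by prescribing the sign of every $p_i$.

We call $x\in S$ a *relative interior point* if, in a neighbourhood of $x$, the set $S$ is an analytic manifold of dimension $\dim S$ on which every $p_i$ has constant sign. For a polyhedron this is the usual notion. The constraints that are active at such a point are exactly those that hold as equalities on $S$ around it.

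**Theorem 1.1.**

*(i) The dimension of every cell of $S$, and hence of $S$, can be computed deterministically in $(sD)^{O(n)}\tau^{O(1)}$ bit operations.*

*(ii) If $S\neq\emptyset$, a randomized algorithm returns, with probability at least $1-2^{-\ell}$, a relative interior point of $S$ with real algebraic coordinates, and its sign vector. It uses $(sD)^{O(n)}(\tau+\ell)^{O(1)}$ bit operations.*

### 1.3 The approach

A set has dimension at least $d$ exactly when its projection onto some $d$ coordinates has positive volume. We never compute this projection. Instead we enlarge the set by a controlled perturbation, in the spirit of [10], and integrate a Hessian determinant over the enlargement. For small perturbations, this integral detects whether the projection has positive volume. Two difficulties arise.

The first is that the integral is needed to exponentially many binary places. Algorithm 1 evaluates such integrals by following a linear differential equation of order $(sD)^{O(n)}$. An estimate from Hodge theory shows that the loss of precision along the way is affordable (Theorem 3.3).

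The second is that we must know how small a positive volume can be. Quantifier elimination gives only $2^{-\tau(sD)^{O(nd)}}$. We show that all moments of a natural measure on a cell are rational combinations, of controlled size, of $(sD)^{O(n)}$ fixed real numbers. This replaces $nd$ by $n$ in the exponent (Theorem 4.5).

### 1.4 Relation to existing literature

The dimension algorithms of Vorobjov [28], Koiran [18] and Basu, Pollack and Roy [4] use quantifier elimination. For a set of dimension $d$, the best of their bounds has exponent of order $d(n-d)$. The same order appears in the probabilistic algorithm of [2], and the exponent in [20] is of order $nd$.

Chistov [13] computes the dimension of a real algebraic variety in time polynomial in $C(n)D^n$ and the input size, where $C(n)$ depends only on $n$. Theorem 1.1 removes this factor and allows inequalities. Smooth real points are computed by deflation in [16], without improving the worst-case bounds.

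Lairez, Mezzarobba and Safey El Din [19] compute volumes from Picard–Fuchs equations by recursive slicing, in time essentially linear in $\ell$ for a fixed set. We need a bound that is uniform in the set. We therefore use a single deformation from the Fermat hypersurface, as Sertöz [24] does for periods. The reduction of differential forms is that of Griffiths and Dwork [14], whose cost is analysed in [7]. Continuation by Taylor series is standard [26].

Lemma 2.1 is the idea behind sign determination [5]. Lemma 4.4 uses the deformations of the critical point method [3]; limits of polar varieties were applied to the dimension problem in [23]. The use of small linear forms in Proposition 4.3 is borrowed from transcendence theory; compare [21].

### 1.5 Structure and notation

Section 2 collects standard facts. Section 3 treats integration, and Section 4 proves the lower bound on volumes. Section 5 contains the algorithms for Theorem 1.1, and Section 6 concludes.

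We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in $(sD)^n+\tau$, and also in $\ell$ when an accuracy $2^{-\ell}$ has been prescribed. The polynomial may change between occurrences. Its coefficients and degree are absolute constants, so algorithms may use such bounds as parameters. The Euclidean norm is $|\cdot|$.

## 2 Preliminaries

For a splitting $x=(y,z)$ of the variables with $y\in\mathbb R^d$, let $\operatorname{pr}x=y$. We use the following known results.

**F1** [3, Chapters 7 and 13]. The sets on which the signs of all the $p_i$ are prescribed have $(sD)^{O(n)}$ connected components in total. The realizable sign vectors, with a real algebraic point for each, can be listed in time $\mathrm{poly}$.

**F2** [17]. Consider sets defined by conjunctions of equations and weak inequalities, with data as in Section 1.2. On a compact connected component of such a set, the minimum of a polynomial of degree at most $D$ and bit size at most $\tau$ is zero or has modulus at least $2^{-\mathrm{poly}}$. Two disjoint components, one of them compact, are at distance at least $2^{-\mathrm{poly}}$.

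**F3** (Cylindrical decomposition [3, Chapters 5 and 11]). The dimension of $S$ is the largest $d$ for which some coordinate projection onto $\mathbb R^d$ has positive volume. If $\dim S\le d$, then for each splitting there is a nonzero polynomial $P(y)$ of degree $(sD)^{2^{O(n)}}\le2^{\mathrm{poly}}$ with the following property. Over each component of $\{P\ne0\}$, the set $S$ is a finite disjoint union of graphs of analytic maps, and the $p_i$ have constant signs on each graph.

**F4** (Remez inequality [8]). If $q$ has degree $e\geq1$ and $K\subset\mathbb R^n$ is a convex body, then
$$\operatorname{vol}\{x\in K:|q(x)|\le t\}\le 4n\operatorname{vol}(K)\,\big(t/\max\nolimits_K|q|\big)^{1/e}.$$

**Lemma 2.1.** *Suppose that no $p_i$ is the zero polynomial, and put $p_J=\prod_{i\in J}p_i$. In time $\mathrm{poly}$ one can find $(sD)^{O(n)}$ index sets $J$ and rationals $\lambda_J$ such that*
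$$\mathbf 1_S=\sum_J\lambda_J\operatorname{sign}p_J$$
*wherever no $p_i$ vanishes.*

**Proof.** Let $\Sigma\subseteq\{\pm1\}^s$ be the set of realizable strict sign vectors. The functions $\sigma\mapsto\prod_{i\in J}\sigma_i$ span all functions on $\Sigma$. Start with $J=\emptyset$. Repeatedly multiply a chosen function by some $\sigma_i$, and keep the product if it is independent of those already chosen. When nothing more can be added, the span is closed under multiplication by every $\sigma_i$, so we have a basis. Solving a linear system of order $|\Sigma|$ gives the $\lambda_J$. □

**Lemma 2.2.** *Let a semialgebraic set $Y\subseteq\mathbb R^d$ meet every line in at most $\delta$ intervals, points included. Let $y\mapsto[y]$ be a measurable map that acts on each coordinate separately and moves it by at most $h$. Then*
$$\operatorname{vol}\{y\in Y\cap[-R,R]^d:\ [y]\notin Y\}\le4d\delta h(2R)^{d-1}.$$
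*In particular, this bounds the volume of $Y\cap[-R,R]^d$ if $Y$ contains no point of $h\mathbb Z^d$.*

**Proof.** Pass from $y$ to $[y]$ one coordinate at a time. If the $i$th move leaves $Y$, then $y_i$ is within $h$ of one of at most $2\delta$ endpoints. These endpoints depend only on the other coordinates of $y$. Apply Fubini's theorem and sum over $i$. □

## 3 Integration to high accuracy

### 3.1 A deformation

In Sections 3.1–3.3, $m\ge3$ is odd and $a\ge4$ is even. We are given $g,A\in\mathbb Z[x_1,\dots,x_m]$ of bit size at most $\tau$, with
$$g\ge0\text{ on }\mathbb R^m,\qquad\deg g\le a,\qquad\deg A\le(m+1)(a-1).$$
Here $a^m$ takes the place of $(sD)^n$ in the meaning of $\mathrm{poly}$. We wish to compute $I(1)$, where
$$I(u)=\int_{\mathbb R^m}\frac{A\,dx}{(1+\sum_i x_i^a+ug)^{m+1}}.\tag{3.1}$$

Homogenize $g$ and $A$ to degrees $a$ and $(m+1)(a-1)$ with a new variable $x_0$. Put
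$$F_u=\sum_{i=0}^mx_i^a+ug,\qquad \Omega=\sum_{i=0}^m(-1)^ix_i\,dx_0\wedge\dots\widehat{dx_i}\dots\wedge dx_m .$$
Since $m$ is odd, $\mathbb{RP}^m$ is an orientable cycle. It avoids the complex projective hypersurface $Z_u=\{F_u=0\}$ when $\operatorname{Re}u\ge0$, and $I(u)$ is the integral of $A\Omega/F_u^{m+1}$ over it.

For $1\le k\le m+1$, let $\mathcal R_k$ be the space of homogeneous polynomials of degree $ka-m-1$. Its dimension is $a^{O(m)}$. Call a monomial *reduced* if all its exponents are at most $a-2$. There are no reduced monomials in $\mathcal R_{m+1}$.

Define a linear map on $\mathcal R_k$ as follows. It fixes the reduced monomials. Any other monomial is written as $x_i^{a-1}x^\beta$, with $i$ least, and is sent to $x^\beta\partial_iF_u/a$. At $u=0$ this map is the identity. Let $\Delta(u)$ be the product over $k$ of the determinants, so that $\Delta(0)=1$.

When $\Delta(u)\ne0$, inverting these maps writes every element of $\mathcal R_k$ as a combination of reduced monomials plus a term $\sum_iA_i\partial_iF_u$. In particular,
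$$x_j^{(m+1)(a-1)}=\sum_iA_{ij}\,\partial_iF_u,\qquad j=0,\dots,m,\tag{3.2}$$
and so $Z_u$ is smooth. Modulo exact forms, we have [14]
$$\frac{\sum_iA_i\partial_iF_u}{F_u^{k+1}}\,\Omega\equiv\frac1k\,\frac{\sum_i\partial_iA_i}{F_u^k}\,\Omega .\tag{3.3}$$

Let $\omega=(\omega_1,\dots,\omega_N)^T$ list the forms $x^\beta\Omega/F_u^k$ with $x^\beta\in\mathcal R_k$ reduced. At most $m$ applications of (3.3) give
$$\frac{d\omega}{du}\equiv M(u)\,\omega,\qquad \frac{A\Omega}{F_u^{m+1}}\equiv b(u)^T\omega .\tag{3.4}$$
The entries of $M$ and $b$ lie in $\mathbb Q(u)$ and have poles only at roots of $\Delta$. They are obtained by linear algebra in time $\mathrm{poly}$, and their degrees and bit sizes are $\mathrm{poly}$.

The vector $X(u)=\int_{\mathbb{RP}^m}\omega$ thus satisfies $X'=MX$ and $I=b^TX$. The entry of $X(0)$ belonging to $x^\beta\Omega/F_0^k$ is zero if some $\beta_i$ is odd. Otherwise, by Dirichlet's integral, it equals
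$$\frac{(2/a)^m}{(k-1)!}\prod_{i=0}^m\Gamma\Big(\frac{\beta_i+1}a\Big).\tag{3.5}$$

### 3.2 Growth of the solutions

The entries of $M$ may be as large as $2^{\mathrm{poly}}$. Gronwall's inequality therefore bounds the solutions of $X'=MX$ only by $\exp(2^{\mathrm{poly}})$, which is too weak for our purposes. We do better by using three facts about the primitive cohomology $\mathcal H_u\subseteq H^{m-1}(Z_u,\mathbb C)$, for $\Delta(u)\ne0$.

**H1** [14], [27, II, Chapter 6]. The residues of $\omega_1,\dots,\omega_N$ form a basis of $\mathcal H_u$. We denote them by $\omega_j(u)$. Their derivatives under the flat (Gauss–Manin) connection are given by (3.4).

**H2** [27, I, Chapters 5–7]. The Hodge norm $\|\cdot\|_u$ of a class in $\mathcal H_u$ is the least $L^2$ norm of a smooth representative, in the Fubini–Study metric. In a real orthonormal basis, the cup product has an orthogonal matrix. Hence
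$$G(u):=\det\Big(\int_{Z_u}\omega_i(u)\wedge\omega_j(u)\Big)_{i,j}\quad\text{satisfies}\quad|G(u)|=\|\omega_1(u)\wedge\dots\wedge\omega_N(u)\|_u^2,$$
where the last product is taken in the top exterior power of $\mathcal H_u$.

**H3** [15, 25]; see [22] for explicit constants. Consider a polarized variation of Hodge structure of rank $N$ over the unit disc. On the disc of radius $1/2$, the Hodge norm of a flat section varies by a factor of at most $\exp(O(N^{3/2}))$.

As the dependence on $N$ matters, we recall its source. The Higgs field $\vartheta\,dt$ is nilpotent and satisfies, in the Frobenius norm,
$$\partial_t\partial_{\bar t}\log\|\vartheta\|^2\ge\|[\vartheta^*,\vartheta]\|^2/\|\vartheta\|^2 .$$
Put $\vartheta$ in strictly upper triangular form and pair the commutator with $\operatorname{diag}(1,\dots,N)$. This shows that $\|[\vartheta^*,\vartheta]\|\ge N^{-3/2}\|\vartheta\|^2$. Ahlfors' lemma then gives $\|\vartheta\|^2\le2N^3/(1-|t|^2)^2$. Finally, a flat section $v$ satisfies $|d\log\|v\||\le2\|\vartheta\|\,|dt|$.

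Let $\varrho(u)$ be the smaller of $1$ and the distance from $u$ to the roots of $\Delta$. Put $E(u)=(2+|u|)/\varrho(u)$, so that $E(u)\ge2$.

**Lemma 3.1.** *Let $\Delta(u_0)\ne0$, and let $\Phi$ solve $\Phi'=M\Phi$ with $\Phi(u_0)$ the identity matrix. Then*
$$\|\Phi(u)\|\le E(u_0)^{\mathrm{poly}}\qquad\text{for }|u-u_0|\le\varrho(u_0)/2.$$

**Proof.** The roots of $\Delta$ have moduli between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. Writing $E=E(u)$, we therefore have $|\Delta(u)|\ge E^{-\mathrm{poly}}$. By (3.2), $|\nabla F_u|\ge E^{-\mathrm{poly}}$ on the unit sphere of $\mathbb C^{m+1}$.

We first bound the basis from above. For a unit vector $x$ with $F_u(x)=0$, let
$$\nu(x)=\overline{\nabla F_u(x)}\,/\,|\nabla F_u(x)|^2 .$$
Then $|F_u(x+\zeta\nu(x))-\zeta|\le E^{\mathrm{poly}}|\zeta|^2$ for $|\zeta|\le1$. So for some $\rho=E^{-\mathrm{poly}}$ and all $|\zeta|\le\rho$,
$$|F_u(x+\zeta\nu(x))|\ge|\zeta|/2\quad\text{and}\quad|\zeta\nu(x)|\le1/2 .$$

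The circle $\{[x+\zeta\nu(x)]:|\zeta|=\rho\}$ depends only on the point $[x]\in Z_u$. These circles define a map from a circle bundle over $Z_u$ into the complement of $Z_u$. Letting $\rho$ decrease shows that this map is homotopic to the boundary of a tubular neighbourhood. Hence the residue of $\omega_j$ is represented by pulling back $\omega_j$, integrating over the circles and dividing by $2\pi i$. Both the derivative of the map and the form $\omega_j$ on its image are bounded by $E^{\mathrm{poly}}$. The volume of $Z_u$ is $a$ times that of a hyperplane. Thus H2 gives
$$\|\omega_j(u)\|_u\le E(u)^{\mathrm{poly}}.\tag{3.6}$$

Next we bound $G$ from below. It is holomorphic and nonzero away from the roots of $\Delta$, and $|G|\le E^{\mathrm{poly}}$ by (3.6). It is therefore a rational function of degree $\mathrm{poly}$, and
$$G(u)=G(0)\prod_{\Delta(r)=0}(1-u/r)^{e_r},\qquad\sum_r|e_r|\le\mathrm{poly}.$$

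At $u=0$ we may multiply the coordinates by $a$th roots of unity. This symmetry shows that the class of $x^\beta$ pairs only with that of $x^{\beta'}$, where $\beta_i'=a-2-\beta_i$. By the formula of Carlson and Griffiths [9], this pairing is the Grothendieck residue of $x^{\beta+\beta'}$, namely $a^{-(m+1)}$, times an explicit nonzero constant. The constant is made up of $a$, two factorials not exceeding $m!$, and a power of $2\pi$, and its modulus is at least $(ma)^{-O(m)}$. Hence $|G(0)|\ge2^{-\mathrm{poly}}$, and
$$|G(u)|\ge E(u)^{-\mathrm{poly}}.\tag{3.7}$$

Finally, identify the spaces $\mathcal H_u$ over the disc $|u-u_0|<\varrho(u_0)$ by the flat connection. Then $\omega_i(u)=\sum_j\Phi_{ij}(u)\,\omega_j(u_0)$. Cramer's rule and Hadamard's inequality give
$$|\Phi_{ij}(u)|\le|G(u_0)|^{-1/2}\,\|\omega_i(u)\|_{u_0}\prod_{l\ne j}\|\omega_l(u_0)\|_{u_0}.$$
On the disc of half the radius we have $E(u)\le3E(u_0)$, and H3 compares $\|\cdot\|_{u_0}$ with $\|\cdot\|_u$. The result follows from (3.6) and (3.7). □

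### 3.3 Algorithm 1

Choose $\epsilon=2^{-\mathrm{poly}}$ such that

- $\epsilon\le\varrho(0)/4$;
- every nonreal root of $\Delta$ has imaginary part of modulus at least $2\epsilon$;
- $|I(1+i\epsilon)-I(1)|\le2^{-\ell-1}$.

The second condition can be met by root separation bounds. The third can be met because $|F_u|\ge\sum_i x_i^a$ at real points, so that $|I'(u)|\le2^{\mathrm{poly}}$ for $\operatorname{Re}u\ge0$.

> **Algorithm 1.**
>
> **Step 1.** Compute $\Delta$, $M$ and $b$. Approximate the roots of $\Delta$, and approximate $X(0)$ using (3.5).
>
> **Step 2.** Let $u_0=0$ and $u_1=i\epsilon$. Continue horizontally to $u_L=1+i\epsilon$. The step from $u_j$ is dyadic, of length between $\varrho(u_j)/8$ and $\varrho(u_j)/4$; the last may be shorter.
>
> **Step 3.** For $j=0,\dots,L-1$, multiply the current vector by a truncated Taylor series of the fundamental matrix based at $u_j$, evaluated at $u_{j+1}$.
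>
> **Step 4.** Return the inner product of the final vector with $b(u_L)$. ◇

**Proposition 3.2.** *With truncation order and working precision $\mathrm{poly}$, Algorithm 1 computes $I(1)$ to within $2^{-\ell}$ in time polynomial in $a^m+\tau+\ell$.*

**Proof.** The horizontal line is at distance at least $\epsilon$ from every root of $\Delta$. Since $1/\varrho(u)\le1+\sum_r|u-r|^{-1}$, integration along the path gives
$$L=O\big((1+\deg\Delta)\log(1/\epsilon)\big)\le\mathrm{poly}.$$

By Lemma 3.1, the fundamental matrix based at $u_j$ is bounded by $2^{\mathrm{poly}}$ on a disc whose radius is at least twice the step length. By Cauchy's estimate, truncation at order $t$ causes an error of at most $2^{\mathrm{poly}-t}$. The later steps, and the product with $b(u_L)$, amplify any error by at most $(2^{\mathrm{poly}})^{L+1}$. So $t=\mathrm{poly}$ suffices.

The Taylor coefficients are obtained exactly, in time $\mathrm{poly}$, from $\Phi^{(j)}=M_j\Phi$, where $M_1=M$ and $M_{j+1}=M_j'+M_jM$. Values of $\Gamma$ at rational points are computable in polynomial time. □

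### 3.4 Volumes

We return to the notation of Section 1.2.

**Theorem 3.3.** *Let $S$ be bounded, and let $A\in\mathbb Z[x]$ have degree at most $nD$ and bit size at most $\tau$. Then $\int_SA\,dx$ can be computed to within $2^{-\ell}$ in $(sD)^{O(n)}(\tau+\ell)^{O(1)}$ bit operations.*

**Proof.** A bounded $S$ lies in a ball of radius $2^{\mathrm{poly}}$, by quantifier elimination with one free variable [3, Chapter 14]. Replacing $S$ by $S\times[0,1]$ if necessary, assume that $n$ is even. Discard any $p_i$ that is identically zero. Put
$$a=2sD+2,\qquad k=n+2,\qquad W=1+\sum_i(\epsilon x_i)^a .$$
For a suitable $\epsilon=2^{-\mathrm{poly}}$, it suffices to approximate $\int_SAW^{1/2-k}dx$.

For real $q$ we have
$$\int_{\mathbb R}\frac{q\,dw}{(W+q^2w^2)^k}=\beta_k\,W^{1/2-k}\operatorname{sign}q,\qquad\beta_k=\int_{\mathbb R}\frac{dt}{(1+t^2)^k},\tag{3.8}$$
and $\beta_k$ is a rational multiple of $\pi$. By Lemma 2.1, it therefore suffices to approximate, to within $2^{-\mathrm{poly}}$, the integrals
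$$\int_{\mathbb R^{n+1}}\frac{A\,p_J\,dx\,dw}{(W+p_J^2w^2)^k}.\tag{3.9}$$
They converge absolutely, since $|A|W^{1/2-k}\le2^{\mathrm{poly}}(1+|x|)^{-n-1}$.

Add $(\eta w)^a$ inside the bracket of the denominator. This changes the integral over $w$ in (3.8) by at most $\beta_kW^{1/2-k}$. Where $|q|\ge\eta^{1/2}$, the change is $O(k\eta^{1/4})$, as one sees by substituting $t=qw$ and splitting the range at $|t|=\eta^{-1/4}$.

Now choose $R=2^{\mathrm{poly}}$, with $R\ge sD$, so that the region outside $[-R,R]^n$ contributes negligibly to (3.9). This cube contains an integer point at which $|p_J|\ge1$. By F4, the part of the cube where $|p_J|<\eta^{1/2}$ has volume at most $2^{\mathrm{poly}}\eta^{1/(2sD)}$. Thus the total change is negligible for some $\eta=2^{-\mathrm{poly}}$.

In the variables $\epsilon x$ and $\eta w$, the modified integral has the form (3.1), with $m=n+1$ and $u=1$. Proposition 3.2 completes the proof. □

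## 4 A lower bound on the size of a cell

Every cell can be written as
$$C=\{x:\ f(x)=0,\ q_j(x)>0\text{ for all }j\}.\tag{4.1}$$
Here $f\ge0$ is the sum of the squares of the $p_i$ that vanish on $C$, and the $q_j$ are the other $p_i$, with suitable signs. Fix a splitting $x=(y,z)\in\mathbb R^d\times\mathbb R^c$ with $c,d\ge1$. Write $C_y$ for the fibre of $C$ over $y$, and $H=\nabla_z^2f$. Throughout this section we assume that
$$\dim C=d\quad\text{and}\quad\operatorname{vol}(\operatorname{pr}C)>0.\tag{4.2}$$
By F3, $C_y$ is finite for almost all $y$. Its points are then isolated real zeros of $f(y,\cdot)$.

For any $y$ and any measurable $\psi\ge0$, the area formula and Bézout's theorem give
$$\int_{\mathbb R^c}\psi(\nabla_zf)\,|\det H|\,dz\le(2D)^c\int_{\mathbb R^c}\psi(\xi)\,d\xi .\tag{4.3}$$

### 4.1 Constant terms of Laplace integrals

Let $a$ be even. Let $g\in\mathbb Z[x_1,\dots,x_m]$ be nonzero and nonnegative, of degree less than $a$ and bit size at most $\tau$. For a polynomial $\varphi$, put
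$$\mathcal L(\varphi;u)=\int_{\mathbb R^m}\varphi\,\exp\Big(-\sum_i\frac{x_i^a}{a}-u^2g\Big)dx .$$
As $u\to+\infty$, this has an asymptotic expansion
$$\sum_ru^{-r}P_r(\log u),\tag{4.4}$$
where $r$ runs through a discrete set of nonnegative rationals and the $P_r$ are polynomials. This is the standard consequence, by Mellin inversion, of the meromorphic continuation of the powers of $g$ as tempered distributions [6]. We write $\operatorname{CT}$ for the coefficient of $u^0(\log u)^0$ in an expansion.

**Lemma 4.1.** *There are at most $a^{2m}$ real numbers, depending only on $g$ and $a$, with the following property. For every $\varphi\in\mathbb Z[x]$ and every integer $e\ge0$, the number $\operatorname{CT}[u^e\mathcal L(\varphi;u)]$ is a rational combination of them. The bit sizes of the coefficients are bounded by a fixed polynomial in $a^m$, $\tau$, $e$, $\deg\varphi$ and the bit size of $\varphi$.*

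**Proof.** Integration by parts gives
$$\mathcal L(x_i^{a-1}\psi;u)=\mathcal L(\partial_i\psi;u)-u^2\mathcal L(\psi\,\partial_ig;u).$$
Both polynomials on the right have lower degree than the one on the left. Let $X_1,\dots,X_N$, where $N=(a-1)^m$, be the integrals of the monomials with all exponents at most $a-2$. After at most $\deg\varphi$ rounds we obtain
$$\mathcal L(\varphi;u)=\sum_jc_j(u)X_j(u),\qquad c_j\in\mathbb Z[u],\quad\deg c_j\le2\deg\varphi.\tag{4.5}$$
Each round multiplies the sum of the absolute values of the coefficients by at most $\deg\varphi+\max_i\|\partial_ig\|_1$. So the $c_j$ have bit size of the required order.

Let $\theta=u\,d/du$. Since $\theta\mathcal L(\psi;u)=-2u^2\mathcal L(g\psi;u)$, relation (4.5) expresses $X_j,\theta X_j,\dots,\theta^NX_j$ in terms of $X_1,\dots,X_N$. Cramer's rule gives a linear dependence among these $N+1$ expressions. After division by a power of $u$, it reads
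$$\sum_{i\ge0}u^{-i}b_i(\theta)X_j=0,\qquad b_i\in\mathbb Z[\theta],\quad\deg b_i\le N,\quad b_0\ne0 .$$
The number and the bit sizes of the $b_i$ are polynomial in $a^m+\tau$.

The derivatives of $X_j$ also have expansions, so the expansion (4.4) of $X_j$ may be differentiated termwise. With $\partial$ denoting differentiation of a polynomial, we find
$$b_0(\partial-r)P_r=-\sum_{i\ge1}b_i(\partial-r+i)P_{r-i},\qquad r=0,1,2,\dots,\tag{4.6}$$
where $P_r=0$ for $r<0$.

Let $e_r\ge0$ be the multiplicity of $-r$ as a root of $b_0$. Then (4.6) determines all but the lowest $e_r$ coefficients of $P_r$ from the earlier polynomials. We take these $e_r$ coefficients as new constants. Since $\sum_re_r\le N$, there are at most $N$ constants for each $j$, and every $P_r$ with $r$ an integer has degree less than $N$.

Each step of (4.6) is a rational linear map whose bit size is polynomial in $a^m+\tau+\log(r+1)$. So the coefficients of $P_r$ are rational combinations of the constants, of bit size polynomial in $a^m+\tau+r$. By (4.5), the required constant term involves only the integers $r\le e+2\deg\varphi$. □

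### 4.2 A measure on the cell

Let $q=\prod_jq_j$ and $\mathcal O=\{x:q_j(x)>0\text{ for all }j\}$. By Lemma 2.1, $\mathbf 1_{\mathcal O}=\sum_J\lambda_J\operatorname{sign}q_J$ on $\{q\ne0\}$. With one more variable $w$, put
$$g_J=f^2+|\nabla_zf|^2+q_J^2w^2 .$$
Let $a=O(sD)$ be even and larger than every $\deg g_J$. Let $\mathcal L_J$ be the integral of Section 4.1 for $g_J$, in the $n+1$ variables $(x,w)$. Define a measure $\mu$ on $C$ by
$$\mu(\varphi)=\int_{\mathbb R^d}\ \sum_{z\in C_y}\varphi(x)\,q(x)\,e^{-\sum_ix_i^a/a}\,dy,\qquad x=(y,z).$$
It is positive, and it is nonzero by (4.2). All its moments are finite, because the finite fibres have bounded cardinality.

**Lemma 4.2.** *For every polynomial $\varphi(x)$,*
$$\mu(\varphi)=\pi^{-(c+1)/2}\sum_J\lambda_J\operatorname{CT}\big[u^{c+1}\mathcal L_J(\varphi\,q\,q_J\det H;\,u)\big].\tag{4.7}$$

**Proof.** Fix $y$ with $C_y$ finite, and consider the signed measures
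$$d\nu_u=\pi^{-c/2}u^c\det H\;e^{-u^2(f^2+|\nabla_zf|^2)}\,dz .$$
By (4.3), their total variation is at most $(2D)^c$. We claim that
$$\int\psi\,d\nu_u\to\sum_{z\in C_y}\psi(z)\qquad\text{as }u\to\infty\tag{4.8}$$
for every continuous $\psi$ that vanishes at infinity and outside $\mathcal O_y$.

By the bound on the variation, we may assume that $\psi$ has compact support in $\mathcal O_y$. Outside any neighbourhood of $C_y$, the function $f$ is bounded away from zero on this support, so that part of the integral tends to zero.

Let $z_0\in C_y$. A polynomial has finitely many critical values, so $z_0$ is the only critical point of $f(y,\cdot)$ in a small closed ball around it. As $z_0$ is a minimizer, $\nabla_zf$ has topological degree one there [1]. Hence, if the factor $e^{-u^2f^2}$ is omitted, the mass of the ball tends to one and its variation concentrates at $z_0$.

The omitted factor does not affect the limit. Indeed, $f=o(|\nabla_zf|)$ near $z_0$, by the Łojasiewicz gradient inequality. So for fixed $t$, the factor tends to one uniformly on the part of the ball where $u|\nabla_zf|\le t$. By (4.3), the variation of the remaining part is uniformly small when $t$ is large. This proves (4.8).

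Next let
$$\sigma_u(t)=\pi^{-1/2}\int_{\mathbb R}ut\,e^{-u^2t^2w^2-w^a/a}\,dw .$$
Then $|\sigma_u|\le1$, and $\sigma_u(t)\to\operatorname{sign}t$ uniformly for $t$ bounded away from zero. Thus $q\sum_J\lambda_J\sigma_u(q_J)$ converges locally uniformly to the continuous function $q\mathbf 1_{\mathcal O}$, and is bounded by a constant multiple of $|q|$.

Multiply this function by $\varphi e^{-\sum_i x_i^a/a}$, integrate against $\nu_u$, and then integrate over $y$. By (4.8) and dominated convergence, the result tends to $\mu(\varphi)$. The result is also the right-hand side of (4.7) with $\operatorname{CT}$ omitted. A function that has both an expansion and a finite limit tends to its constant term. □

**Proposition 4.3.** *Assume (4.2). Let $\varphi\in\mathbb Z[x]$ have degree and bit size $\mathrm{poly}$, and be positive $\mu$-almost everywhere. Then, for some $B\le\mathrm{poly}$, both $\{\varphi>2^{-B}\}$ and $\{\varphi<2^B\}$ have positive measure under $\mu$.*

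**Proof.** By Lemmas 4.1 and 4.2, there are $L\le(sD)^{O(n)}$ real numbers of which each of $\mu(1),\mu(\varphi),\dots,\mu(\varphi^L)$ is a rational combination, with coefficients of bit size $\mathrm{poly}$. The $L+1$ coefficient vectors lie in $\mathbb Q^L$. By Cramer's rule, they satisfy a nontrivial integer relation of bit size $\mathrm{poly}$. In other words, there is a nonzero $\Lambda\in\mathbb Z[t]$ of bit size $\mathrm{poly}$ with
$$\mu(\Lambda\circ\varphi)=0 .$$
By Cauchy's root bound, there is $B\le\mathrm{poly}$ such that $\Lambda$ has constant nonzero sign on each of $(0,2^{-B}]$ and $[2^B,\infty)$. So $\varphi$ cannot take almost all its values in either interval. □

The strength of this proposition is that $B$ is polynomial in $\deg\varphi$. Bounds such as F2 depend on $(\deg\varphi)^n$. We can therefore apply it to a discriminant, whose degree is exponential in $n$.

### 4.3 A graph over a ball

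**Lemma 4.4.** *Assume (4.2). There is a nonzero $Q\in\mathbb Z[y]$, of degree and bit size $\mathrm{poly}$, with the following property. Let $U$ be an open ball on which $Q$ has no zero, and suppose that $U\cap\operatorname{pr}C$ has positive volume. Then $C$ contains the graph of an analytic map $U\to\mathbb R^c$.*

**Proof.** Consider the polynomials $z_i^{2D+1}+u\,\partial f/\partial z_i$, for $i=1,\dots,c$. Their terms of highest degree in $z$ are pure powers. So the quotient of $\mathbb Z[u,y,z]$ by them is free of rank $(2D+1)^c$ over $\mathbb Z[u,y]$.

Let $\varphi$ be one of the $z_i$ or $q_j$. Take the characteristic polynomial, in a variable $t$, of multiplication by $\varphi$ on this quotient. Let $\chi_\varphi(y,t)\ne0$ be its leading coefficient with respect to $u$. The degree and bit size of $\chi_\varphi$ are $\mathrm{poly}$.

Suppose that $z_0$ is an isolated real zero of $f(y,\cdot)$. As $u\to\infty$, the minimizers of $uf+\sum_iz_i^{2D+2}/(2D+2)$ over a small ball around $z_0$ tend to $z_0$. For large $u$ they are zeros of the polynomials above. Dividing the characteristic equation by the highest power of $u$ and passing to the limit gives
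$$\chi_\varphi(y,\varphi(y,z_0))=0.\tag{4.9}$$
By (4.2), each $\chi_\varphi$ therefore has positive degree in $t$. Let $Q$ be the product of the following polynomials in $y$:

- the leading coefficient of each $\chi_{z_i}$;
- for each $i$, the first principal subresultant coefficient of $\chi_{z_i}$ and $\partial_t\chi_{z_i}$ that is not identically zero;
- the lowest nonzero coefficient of each $\chi_{q_j}$.

Its degree and bit size are $\mathrm{poly}$.

Over $U$, each $\chi_{z_i}$ has constant degree and a constant number of distinct complex roots. Its real roots are thus finitely many analytic functions on $U$. By (4.9), some choice $z(y)$ of one such function for each $i$ lies in a finite fibre $C_y$ for all $y$ in a set of positive volume. By analyticity, $f(y,z(y))=0$ throughout $U$.

Write $\chi_{q_j}=t^e\tilde\chi$, where $\tilde\chi(y,0)$ is not identically zero. The same argument shows that $\tilde\chi(y,q_j(y,z(y)))=0$ throughout $U$. As $\tilde\chi(y,0)$ has no zero on $U$, the function $q_j(y,z(y))$ has none either, and it remains positive. □

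**Theorem 4.5.** *Assume (4.2). For some $B\le\mathrm{poly}$, the set $C\cap\{|x|<2^B\}$ contains the graph of an analytic map defined on a ball of radius $2^{-B}$ in $\mathbb R^d$.*

**Proof.** Apply Proposition 4.3 with $\varphi=1+|x|^2$. It gives $R=2^{\mathrm{poly}}$ such that $C\cap\{|x|<R\}$ still satisfies (4.2). Add $R^2-|x|^2$ to the $q_j$, and form $\mu$ and $Q$ for this new cell.

Now apply Proposition 4.3 with $\varphi=Q^2$. It gives a point $y_1$ with $|y_1|\le R$ and $|Q(y_1)|\ge2^{-\mathrm{poly}}$, every neighbourhood of which meets the projection of the new cell in positive volume. For $|y|\le R+1$, the gradient of $Q$ is at most $2^{\mathrm{poly}}$. So $Q$ has no zero in a ball of radius $2^{-\mathrm{poly}}$ around $y_1$, and Lemma 4.4 applies. □

The polynomial $Q$ may have $(sD)^{O(nd)}$ coefficients. It serves only in this proof and is never computed.

## 5 Finding the dimension and a relative interior point

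### 5.1 A controlled perturbation of a cell

Let $C$ be a cell (4.1), and fix a splitting with $c,d\ge1$. We no longer assume (4.2). For $R=2^B$ and $\eta>0$, define
$$T=\{x:\ |x|\le R,\ \ q_j(x)\ge1/R\text{ for all }j,\ \ f(x)\le\eta,\ \ |\nabla_zf(x)|\le\eta\}.$$
Let $\kappa_c$ be the volume of the unit ball of $\mathbb R^c$. For $K\subseteq\mathbb R^d$, put
$$v(K)=\frac1{\kappa_c\eta^c}\int_{T\cap\operatorname{pr}^{-1}K}|\det H|\,dx .$$
By (4.3),
$$v(K)\le(2D)^c\operatorname{vol}(K\cap\operatorname{pr}T).\tag{5.1}$$

**Lemma 5.1.** *One can fix $B\le\mathrm{poly}$, depending only on $n,s,D$ and $\tau$, so that the following hold.*

*(i) If (4.2) holds and $\eta\le2^{-B}$, then $v(\mathbb R^d)\ge2^{-B}$.*

*(ii) Given $\ell$, we have $\operatorname{vol}(\operatorname{pr}T\setminus\operatorname{pr}C)\le2^{-\ell}$ whenever $\eta$ is below a threshold $2^{-\mathrm{poly}}$.*

*(iii) Let $K$ be defined by at most three inequalities of degree at most two. If these and $\eta$ are rational, of bit size $\mathrm{poly}$, then $v(K)$ can be computed to within $2^{-\ell}$ in time $\mathrm{poly}$.*

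**Proof.** (i) Let $z(\cdot)$ be the map of Theorem 4.5. The polynomial $P$ of F3, applied to $C$, has degree at most $2^{\mathrm{poly}}$. Hence the concentric ball of half the radius contains a rational point $y_0$, of bit size $\mathrm{poly}$, with $P(y_0)\ne0$. Then $z(y_0)$ is an isolated real zero of $f(y_0,\cdot)$. By F2, its distance to the other real zeros, and the values of the $q_j$ at it, are at least $2^{-\mathrm{poly}}$.

We can therefore choose a closed ball $V\subset\mathbb R^c$, of diameter at most one and with rational data of bit size $\mathrm{poly}$, such that

- $z(y_0)$ is interior to $V$ and is the only zero of $f(y_0,\cdot)$ in $V$;
- every $q_j(y_0,\cdot)$ is at least $2^{-\mathrm{poly}}$ on $V$.

By F2 again, $f(y_0,\cdot)\ge2^{-\mathrm{poly}}$ on $\partial V$. These lower bounds persist, up to a factor of two, for $y$ in a ball $U_0$ of radius $2^{-\mathrm{poly}}$ around $y_0$. By continuity, $z(y)$ cannot cross $\partial V$ while $y\in U_0$.

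Take $B$ large enough, and let $y\in U_0$ and $|\xi|\le\eta$. The function
$$z\mapsto f(y,z)-\xi^T(z-z(y))$$
vanishes at $z(y)$ and is positive on $\partial V$. Any minimizer over $V$ is thus interior. It satisfies $\nabla_zf=\xi$ and $f\le\eta$, so it gives a point of $T$. The area formula now yields $v(\mathbb R^d)\ge\operatorname{vol}U_0\ge2^{-B}$.

(ii) By F1, the set $Y=\operatorname{pr}T\setminus\operatorname{pr}C$ meets each line in $(sD)^{O(n)}$ intervals. Choose $h=2^{-\mathrm{poly}}$ so that the bound of Lemma 2.2 is at most $2^{-\ell}$.

Let $y\in h\mathbb Z^d$, with $|y|\le R$ and $y\notin\operatorname{pr}C$. Then $f(y,\cdot)$ is positive on the compact set where $|x|\le R$ and all $q_j\ge1/R$. By F2, it is at least $2^{-\mathrm{poly}}$ there. For smaller $\eta$, the set $Y$ thus contains no point of $h\mathbb Z^d$, and Lemma 2.2 applies.

(iii) We avoid constraining the sign of $\det H$, since its degree is of order $nD$. Instead, introduce $w\in\mathbb R^c$ and note that
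$$(\det H)^2\operatorname{vol}\{w:\ |Hw|\le1,\ |w|\le R'\}\le\kappa_c|\det H| .$$
Equality holds if the least singular value of $H$ is at least $1/R'$. Otherwise $|\det H|\le2^{\mathrm{poly}}/R'$ on $T$.

So, for a suitable $R'=2^{\mathrm{poly}}$, it suffices to integrate $(\det H)^2$ over a bounded set in $n+c$ variables. This set is defined by $s+O(1)$ polynomials of degree at most $4D$, and the integrand has degree at most $4cD$. Theorem 3.3 applies. □

### 5.2 Algorithm 2: the dimension

> **Algorithm 2.** Fix $B$ as in Lemma 5.1. Choose $\eta=2^{-\mathrm{poly}}\le2^{-B}$ such that the volume in Lemma 5.1(ii) is at most $2^{-B-2}(2D)^{-n}$. List the cells of $S$. For each cell $C$:
>
> **Step 1.** If $f$ is the zero polynomial, return $n$.
>
> **Step 2.** For $d=n-1,\dots,1$ in turn, and for each choice of $d$ coordinates $y$, compute $v(\mathbb R^d)$ to within $2^{-B-3}$. If the computed value exceeds $2^{-B-1}$, return $d$ and this choice of coordinates.
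>
> **Step 3.** Return $0$. ◇

**Proof of Theorem 1.1(i).** A cell has dimension $n$ exactly when $f$ is the zero polynomial. In Step 2, if $\operatorname{pr}C$ has volume zero, then (5.1) gives $v(\mathbb R^d)\le2^{-B-2}$, and the test fails. This covers every $d>\dim C$.

If $d=\dim C\ge1$, then some choice of coordinates satisfies (4.2), by F3. For that choice the test succeeds, by Lemma 5.1(i). So the returned value is correct, and any returned coordinates satisfy (4.2). There are at most $2^n(sD)^{O(n)}$ tests, each of cost $\mathrm{poly}$. □

### 5.3 Algorithm 3: the point

Let $C$ be a cell of dimension $d=\dim S$. If $d=0$ or $d=n$, every point of $C$ is a relative interior point of $S$, and F1 supplies one. Otherwise, we take the coordinates returned by Algorithm 2 and draw $y$ by bisection, guided by $v$. The coordinates already chosen are confined by a single ball, which keeps the number of constraints small.

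> **Algorithm 3.** Let $\eta\le2^{-B}$, $h$ and $\epsilon$ be small powers of two, and let $K=\mathbb R^d$. Perform Steps 1–3 for $i=1,\dots,d$, and then Step 4.
>
> **Step 1.** Let $\mathcal I=[-R,R]$.
>
> **Step 2.** While $\mathcal I$ is longer than $h$: for each half $\mathcal I'$ of $\mathcal I$, compute a rational weight that exceeds $v(K\cap\{y_i\in\mathcal I'\})$ by an amount in $[\epsilon,2\epsilon]$. Replace $\mathcal I$ by one of its halves, chosen with probability proportional to its weight.
>
> **Step 3.** Let $y_i^*$ be the left endpoint of $\mathcal I$, and set $K=\{y:\sum_{j\le i}(y_j-y_j^*)^2\le ih^2\}$.
>
> **Step 4.** Using F1, return a point of $C$ above $y^*$, or report failure if there is none. ◇

**Proof of Theorem 1.1(ii).** Let $P$ be the polynomial of F3 for $S$, and put $Y=\operatorname{pr}C\setminus\{P=0\}$. If $y^*\in Y$, Step 4 returns a relative interior point, whose sign vector is that of $C$. The set $Y$ is a union of components of $\{P\ne0\}$, so it meets every line in at most $\delta\le2^{\mathrm{poly}}$ intervals.

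At each bisection, the sum of the two weights is at least the weight of the half chosen at the previous bisection. This also holds when $i$ increases, because the new $K$ contains the old $K\cap\{y_i\in\mathcal I\}$. At the first bisection the sum is at least $2^{-B}$, by Lemma 5.1(i). The product of the transition probabilities therefore telescopes. An outcome $y^*\in h\mathbb Z^d$ has probability at most
$$2^B\big(v(K(y^*))+2\epsilon\big),$$
where $K(y^*)$ is the ball of radius $h\sqrt d$ around $y^*$.

If $y\in K(y^*)$, then $y^*$ is obtained by rounding $y$ down to $h\mathbb Z^d$ and adding one of at most $(2d+3)^d$ offsets. Each of these maps moves every coordinate by at most $(d+2)h$. Sum over the outcomes $y^*\notin Y$, and use (5.1) and Lemma 2.2. The probability that $y^*\notin Y$ is then at most
$$2^B(2d+3)^d(2D)^c\Big[\operatorname{vol}(\operatorname{pr}T\setminus\operatorname{pr}C)+4d(d+2)\delta h(2R)^{d-1}\Big]+2^{B+1}\epsilon\,(2R/h)^d .$$

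By Lemma 5.1(ii), we can choose $\eta$ and $h$, and then $\epsilon$, all of the form $2^{-\mathrm{poly}}$, to make this at most $2^{-\ell-1}$. Simulating the choices with $\mathrm{poly}$ fair coin tosses adds at most $2^{-\ell-1}$. There are $d\log_2(2R/h)\le\mathrm{poly}$ bisections, each of cost $\mathrm{poly}$ by Lemma 5.1(iii). Step 4 also has cost $\mathrm{poly}$, since $y^*$ has bit size $\mathrm{poly}$. □

## 6 Conclusions

For polynomial constraints with integer coefficients, the dimension of the feasible set can be found within a bound of the same form as that known for deciding feasibility. With high probability, so can a relative interior point and the implicit equalities around it.

The order of the exponent is optimal under the exponential time hypothesis. Given a graph on $\{1,\dots,D\}$, let $e(x_1,x_2)$ be an interpolating polynomial that vanishes at a pair of vertices exactly when they form an edge. Then
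$$\sum_{i=1}^n\prod_{k=1}^D(x_i-k)^2+\sum_{i<j}e(x_i,x_j)^2$$
has degree $O(D)$, and it has a real zero exactly when the graph has a clique of size $n$. The hypothesis excludes deciding this in time $D^{o(n)}$ [11].

Our results have three limitations. Firstly, they concern bit complexity, whereas methods based on quantifier elimination also bound the number of arithmetic operations for arbitrary real coefficients. Secondly, Algorithm 3 is randomized. Any point it returns lies in $S$, but it does not certify that this point is in the relative interior. Thirdly, the constants in the exponents are large, and we have not implemented the algorithms.
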